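# How many auxiliary variables does a quadratic convex reformulation of on–off constraints need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li, and Jiang (2019) strengthen a convex quadratic program with $m$ linear on–off constraints by a reformulation with $m$ auxiliary variables. We determine how far this number can be reduced, over all reformulations with a convex quadratic objective, linear constraints and continuous auxiliary variables. Suppose first that the original objective must be reproduced at every feasible point. Then $m$ is optimal: on an explicit instance with an unbounded feasible set, $k$ variables close at best the fraction $k/m$ of the gap closed by the known reformulation, however many constraints are used. For bounded feasible sets, $k\le m$ variables can keep the known bound, and the worst-case number of inequalities required is $\Theta(k2^{m/k})$. Suppose next that only the optimal value must be preserved, under all sufficiently small changes of the linear costs. Then, with at most $m^\alpha$ inequalities on the auxiliary variables for a fixed $\alpha>1$, the worst-case number of variables is $\Theta(m/\log m)$. The lower bounds follow from a relation between relaxation bounds and approximation of the feasible set by affine subspaces.

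*Keywords:* Integer programming; Quadratic convex reformulation; On–off constraint; Extended formulation; Lower bound

## 1. Introduction

We consider the mixed-integer quadratic programming (MIQP) problem

$$
\begin{aligned}
(\mathrm P)\quad \min_{x,y}\ & f(x,y)\triangleq x^TQx+c^Tx+h^Ty\\
\text{s.t. } & A_ix\ge a_i-b_iy_i,\quad i=1,\dots,m, &&(1)\\
& Bx+Dy\le d, &&(2)\\
& x\in\mathbb R^n,\ y\in\{0,1\}^m .
\end{aligned}
$$

Here $Q$ is symmetric positive definite, $b\ge0$, the rows $A_i$ of $A$ are nonzero, and the problem is feasible. The inequality $A_ix\ge a_i$ is switched on by $y_i=0$ and is loosened by $b_i$ when $y_i=1$.

The continuous relaxation of (P) is often weak, and the known remedies add variables. Zheng, Sun, Li, and Cui (2012) use $3m$ auxiliary variables and second-order cone constraints. Hsia, Wu, and Li (2014) use $2m$ variables and linear constraints. Wu, Li, and Jiang (2019) remove $m$ variables from each of these models. They also give a quadratic convex reformulation (QCR) with $m$ auxiliary variables that is at least as tight as all of them. We call its best relaxation value the *QCR bound*.

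For semi-continuous variables, the corresponding bound needs no auxiliary variable at all (Wu, Sun, Li, & Zheng, 2015). We therefore ask whether the sequence $3m$, $2m$, $m$ can be continued. We allow any convex quadratic objective in $(x,y)$ and $k$ further continuous variables, $N$ linear inequalities involving the new variables, and arbitrarily many linear constraints on $(x,y)$. Such a model is *exact* if minimizing out the new variables gives back (P). It is *locally exact* if it has the same optimal value as (P) under all sufficiently small changes of $(c,h)$. We obtain four results.

- **(a)** For exact reformulations, $m$ cannot be reduced in general. On an instance with an unbounded feasible set, the standard bound is $3m/4$ and the QCR bound is $m$. The best bound with $k\le m$ variables and unrestricted $N$ is exactly $(3m+k)/4$.
- **(b)** If $Ax$ is bounded above on the feasible set, then for every $1\le k\le m$ an exact reformulation with $N\le 2k\,2^{m/k}$ attains the QCR bound. On a bounded instance, $N\ge k\,2^{m/k}/6$ is necessary.
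- **(c)** For locally exact reformulations with $N\le m^\alpha$, where $\alpha>1$ is fixed, attaining the QCR bound takes $\Theta(m/\log m)$ variables in the worst case.
- **(d)** Whenever the constraints on $x$ have a full-dimensional recession cone, a geometric quantity gives the best bound of an exact reformulation with $k$ variables, up to one variable.

The closest lower bound that we know is due to Conforti, Di Summa, and Faenza (2020). They show that a polynomial-size description of the convex hull of two polytopes can require linearly many additional variables. Kronqvist, Misener, and Tsay (2022) construct formulations of disjunctions that trade additional variables for strength. Those works concern relaxations of the feasible set. In the instances for (a) and (b), the standard constraints already describe the convex hull of the feasible set, so the obstacle lies in the objective. We also prescribe only one number, the relaxation value, and (a) holds with unlimited inequalities. We know of no earlier lower bound on the number of auxiliary variables for this class of reformulations.

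Section 2 recalls the QCR and defines the class that we study. Section 3 gives the smaller reformulations. Section 4 analyzes an arbitrary reformulation and proves (d). Section 5 completes (a) and (b), and Section 6 proves (c). Section 7 concludes.

*Notation:* We write $\mathrm v(\bullet)$ for the optimal value of problem $(\bullet)$, and $(\overline\bullet)$ for its relaxation to $y\in[0,1]^m$. The feasible sets of (P) and $(\overline{\mathrm P})$ are $F$ and $\overline F$. A *pattern* is a vector $y\in\{0,1\}^m$. It is *feasible* if $X_y=\{x\mid(x,y)\in F\}$ is nonempty. We abbreviate $s_i=A_ix-a_i$. The all-one vector is $e$, and logarithms have base 2. The distance $\operatorname{dist}(x,L)$ is measured in the norm $(x^TQx)^{1/2}$, while $\|\cdot\|$ is the Euclidean norm. We often use that a quadratic function bounded below on a nonempty polyhedron attains its minimum there (Frank & Wolfe, 1956).

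## 2. Related reformulations

The QCR method goes back to Hammer and Rubin (1970) and was developed by Billionnet, Elloumi, and Plateau (2009), among others. The version of Wu et al. (2019) for (P) is

$$
\begin{aligned}
(\mathrm P_q(u,v,w))\quad\min_{x,y,z}\ & f_q\triangleq f+\sum_{i=1}^m q_i\\
\text{s.t. }& s_i\le z_i\le s_i+b_iy_i,\quad z_i\ge0,\quad i=1,\dots,m,\\
&(2),\quad y\in\{0,1\}^m,
\end{aligned}
$$

where their formula (38) can be factored as

$$q_i=u_iz_i(z_i-s_i)+v_i(y_i^2-y_i)+w_i(1-y_i)(z_i-s_i).\tag{3}$$

Call $(u,v,w)$ *admissible* if $u\ge0$ and $f_q$ is convex. The QCR bound $\mathrm v_{\rm QCR}$ is the supremum of $\mathrm v(\overline{\mathrm P}_q(u,v,w))$ over admissible parameters. For $(u_i,v_i,w_i)=(2,\sigma^2,2\sigma)$, expansion gives

$$s_i^2+q_i=z_i^2+(z_i-s_i-\sigma y_i)^2+2\sigma(z_i-s_i)-\sigma^2y_i.\tag{4}$$

We compare this model with all problems of the form

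$$
\begin{aligned}
(\mathrm R)\quad\min_{x,y,z}\ & g(x,y,z)\\
\text{s.t. }& Ez\ge Hx+H'y+p, &&(5)\\
&(x,y)\in\Pi,\quad y\in\{0,1\}^m,\quad z\in\mathbb R^k,
\end{aligned}
$$

where $g$ is a convex polynomial of degree at most two, $\Pi$ is any polyhedron, and (5) has $N$ rows. We call (R) a *$(k,N)$-formulation*. Unused variables and trivial rows are allowed. We assume $N\ge k$, which loses nothing because directions in the null space of $E$ can be minimized out.

Let $\varphi(x,y)$ be the infimum of $g$ over the $z$ satisfying (5). Set $\varphi(x,y)=+\infty$ if there is no such $z$ or if $(x,y)\notin\Pi$.

- (R) is *exact* if, for binary $y$, we have $\varphi=f$ on $F$ and $\varphi=+\infty$ outside $F$.
- (R) is *locally exact* if there is $\varepsilon>0$ such that (R) and (P) have the same optimal value after $\delta^T(x,y)$ is added to both objectives, for every $\delta\in\mathbb R^{n+m}$ with $\|\delta\|<\varepsilon$.

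Exact formulations are locally exact. Problem $(\mathrm P_q(u,v,w))$ with admissible parameters is an exact $(m,3m)$-formulation. Indeed, at its feasible points the last two terms of (3) vanish, while the first is nonnegative and vanishes at $z_i=\max\{s_i,0\}$.

A locally exact formulation may discard feasible points and change the objective away from the optimal solutions. Some stability requirement is needed, since otherwise one could fix $(x,y)$ at an optimal solution. Linearity of the constraints is also needed, since one variable $z$ with $z\ge f(x,y)$ and $z\ge\beta$ would give any valid bound $\beta$.

## 3. Dimension reduction

In this section, one auxiliary variable serves a whole block of constraints. Partition $\{1,\dots,m\}$ into $I_1,\dots,I_k$ and fix $U\in\mathbb R^m_+$. For $v\in\mathbb R^m$ and $w\in\mathbb R^m_+$, consider

$$
\begin{aligned}
(\mathrm{PB}(v,w))\quad\min_{x,y,z}\ & f+\sum_{i=1}^m\big[v_i(y_i^2-y_i)+w_iy_is_i\big]+\sum_{j=1}^kz_j\\
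\text{s.t. }& z_j\ge-\sum_{i\in I}w_is_i-\sum_{i\in I_j\setminus I}w_iU_iy_i,\quad I\subseteq I_j,\ j=1,\dots,k,\\
&(1),\ (2),\quad y\in\{0,1\}^m .
\end{aligned}
$$

Here $N=\sum_j2^{|I_j|}$. The new rows are sums of inequalities of McCormick (1976) type. Minimizing over $z$ leaves

$$f+\sum_{i=1}^m\Big[v_i(y_i^2-y_i)+w_i\big(y_is_i-\min\{s_i,U_iy_i\}\big)\Big],\tag{6}$$

which does not depend on the partition. The choice of $\theta$ in the next proof is taken from Theorem 4 of Wu et al. (2015).

**Proposition 1.** *There are $v,w\ge0$ such that $(\mathrm{PB}(v,w))$ has a convex objective and $\mathrm v(\overline{\mathrm{PB}}(v,w))\ge \mathrm v_{\rm QCR}$. This formulation is exact if $s\le U$ on $F$. It is locally exact if $s_i<U_i$ for all $i$ at every optimal solution of* (P).

**Proof.** On $F$, expression (6) equals $f+\sum_iw_iy_i\max\{s_i-U_i,0\}$. This gives exactness when $s\le U$ on $F$. Since $Q\succ0$, the minimizer and the minimum value for each feasible pattern depend continuously on the costs. Under the second hypothesis, optimal solutions therefore still satisfy $s\le U$ after a small perturbation. This gives local exactness.

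Define the compact sets

$$\Theta=\{\theta\ge0\mid Q\succeq A^T\mathrm{Diag}(\theta)A\},\qquad \Xi=\{\sigma\mid 0\le\sigma\le b\}.$$

For $(\theta,\sigma)\in\Theta\times\Xi$, take $v_i=\theta_i\sigma_i^2$ and $w_i=2\theta_i\sigma_i$. The objective becomes

$$\Big(f-\sum_i\theta_is_i^2\Big)+\sum_i\theta_i\big[(s_i+\sigma_iy_i)^2-\sigma_i^2y_i\big]+\sum_jz_j,$$

which is convex. Denote the corresponding function (6) by $\varphi_{\theta,\sigma}$. It is continuous, convex in $(x,y)$, and concave in $\sigma$ when $y\in[0,1]^m$.

Let $(\tilde u,\tilde v,\tilde w)$ be admissible. Restricting $f_q$ to $z=0$ shows that

$$x^TQx+\sum_i(\tilde v_iy_i^2+\tilde w_iy_iA_ix)\ge0\quad\text{for all }(x,y)\in\mathbb R^{n+m}.$$

Thus $\tilde v_i\ge0$, and $\tilde v_i=0$ forces $\tilde w_i=0$. Put $\theta_i=\tilde w_i^2/(4\tilde v_i)$, with $\theta_i=0$ if $\tilde v_i=0$. Minimizing the last display over $y$ gives $\theta\in\Theta$.

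Fix $(x,y)\in\overline F$. The choice $z_i=\max\{s_i,0\}$ is feasible in $(\overline{\mathrm P}_q(\tilde u,\tilde v,\tilde w))$ and gives

$$q_i=(1-y_i)\big(\tilde w_i\max\{-s_i,0\}-\tilde v_iy_i\big).$$

If $s_i\ge0$, take $\sigma_i=0$. The $i$th summand of $\varphi_{\theta,\sigma}$ is then $0\ge q_i$. If $s_i<0$, then $y_i>0$ and we take $\sigma_i=-s_i/y_i\le b_i$. The summand is then $(1-y_i)\theta_is_i^2/y_i$. It is at least $q_i$ because $\theta_is_i^2/y_i+\tilde v_iy_i\ge|\tilde w_is_i|$. By the minimax theorem (Sion, 1958), which applies since $\Xi$ is compact,

$$\sup_{\sigma\in\Xi}\ \inf_{\overline F}\varphi_{\theta,\sigma}=\inf_{\overline F}\ \max_{\sigma\in\Xi}\varphi_{\theta,\sigma}\ge \mathrm v(\overline{\mathrm P}_q(\tilde u,\tilde v,\tilde w)).$$

Finally, $\inf_{\overline F}\varphi_{\theta,\sigma}$ is upper semicontinuous in $(\theta,\sigma)$. It therefore attains its maximum on $\Theta\times\Xi$, and this maximum is at least $\mathrm v_{\rm QCR}$. □

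Balanced blocks give $N\le k2^{\lceil m/k\rceil}\le2k\,2^{m/k}$. Blocks of size at most two give $k=\lceil m/2\rceil$ and $N=2m$. Counting (1), this is the same number of constraints as in $(\mathrm P_q(u,v,w))$, with half of the auxiliary variables. A vector $U$ for local exactness is always available, because the value of any feasible solution confines the optimal $x$ to an ellipsoid.

## 4. General quadratic convex reformulations

We now show that an arbitrary formulation can remove the curvature of $f$ in only a limited number of directions.

### 4.1. Separating the auxiliary variables

Write $g=\|M_1(x,y)+M_2z\|^2+\text{affine terms}$. Choose $M_3$ such that the columns of $M_1-M_2M_3$ are orthogonal to the range of $M_2$, and use $z+M_3(x,y)$ as the new auxiliary vector. This change of variables preserves $x$, $y$, $k$, $N$ and $\varphi$. We may therefore assume that

$$g(x,y,z)=g_0(x,y)+g_1(z),$$

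with $g_0$ and $g_1$ convex quadratic. Then $\varphi=g_0+\psi$ on $\Pi$, where $\psi(x,y)=\inf\{g_1(z)\mid(5)\}$ is convex on $\mathbb R^{n+m}$. Define a symmetric matrix $S$, a matrix $C$ and a vector $\gamma$ by

$$f(x,y)-g_0(x,y)=x^TSx+x^T(Cy+\gamma)+\text{terms in }y\text{ alone}.\tag{7}$$

Call a pattern $y$ *regular* if $\varphi(\cdot,y)=f(\cdot,y)$ on some nonempty open subset of $\mathbb R^n$. For a set $J$ of rows of (5), let $V_J\subseteq\mathbb R^n$ be the span of the corresponding rows of $H$.

**Lemma 1.** *For every regular pattern $y$, there is a set $J$ of $k$ rows such that $\operatorname{range}S\subseteq V_J$ and $Cy+\gamma\in V_J$. If a regular pattern exists, then $\psi>-\infty$ everywhere.*

**Proof.** Let $O$ be an open set on which $\varphi(\cdot,y)=f(\cdot,y)$, and let $x\in O$. The value $\psi(x,y)$ is finite, so it is attained at some $z$. There is a multiplier $\lambda\ge0$, supported on active rows, with $\nabla g_1(z)=E^T\lambda$. By Carathéodory's theorem in $\mathbb R^k$, we can choose it with at most $k$ nonzero entries. For every $(x',y',z')$ satisfying (5),

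$$g_1(z')\ge g_1(z)+\lambda^TE(z'-z)\ge\psi(x,y)+\lambda^TH(x'-x)+\lambda^TH'(y'-y).$$

Hence $\psi>-\infty$ everywhere, and $H^T\lambda$ is a subgradient of $\psi(\cdot,y)$ at $x$. Since $\psi(\cdot,y)$ agrees with (7) on $O$,

$$2Sx+Cy+\gamma=H^T\lambda.$$

Thus $O$ is covered by the finitely many affine sets $\{x\mid 2Sx+Cy+\gamma\in V_J\}$ with $|J|=k$. One of them must be all of $\mathbb R^n$. □

Every nonempty $X_y$ has the recession cone

$$K=\{\rho\in\mathbb R^n\mid A\rho\ge0,\ B\rho\le0\}.$$

This cone has nonempty interior if, for example, $B=0$ and $A$ has full row rank. The next proof uses the standard division of a parametric quadratic program into critical regions (see Bemporad, Morari, Dua, & Pistikopoulos, 2002).

**Lemma 2.** *If* (R) *is exact and $K$ has nonempty interior, then $\operatorname{rank}S\le k$, and $C(y'-y)\in\operatorname{range}S$ for all feasible patterns $y,y'$.*

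**Proof.** Every feasible pattern is regular, so Lemma 1 gives the rank bound and $\psi>-\infty$.

For any set $J$ of rows, let $\Gamma_J$ consist of the $(x,y)\in\mathbb R^{n+m}$ for which some $z$ satisfying (5) and some $\lambda_J\ge0$ solve

$$\nabla g_1(z)=E_J^T\lambda_J,\qquad E_Jz=(Hx+H'y+p)_J.\tag{8}$$

The sets $\Gamma_J$ are polyhedra, and they cover the set on which $\psi$ is finite. Equations (8) are the optimality conditions of an equality-constrained convex problem, so all their solutions have the same value $g_1(z)$. Their least-norm solution is affine in $(x,y)$. Hence $\psi$ is a quadratic polynomial on each $\Gamma_J$.

Fix an inequality description of every $\Gamma_J$. Choose $\rho\in\operatorname{int}K$ orthogonal to none of the nonzero $x$-coefficient vectors in these descriptions. Let $O$ be the open unit ball centered at $t\rho$. For large $t$, we have $O\subseteq X_y\cap X_{y'}$. Moreover, each inequality involving $x$ then either holds throughout $O\times[0,1]^m$ or fails throughout it.

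By convexity, $\chi(x,\tau)=\psi(x,y+\tau(y'-y))$ is finite on $O\times[0,1]$. By the choice of $O$, each $\Gamma_J$ corresponds in this cylinder to the product of $O$ with a closed, possibly empty, interval. So there are $0=\tau_0<\dots<\tau_l=1$ such that $\chi$ is a convex quadratic polynomial on each $O\times[\tau_{j-1},\tau_j]$.

Consecutive polynomials agree on $O\times\{\tau_j\}$. They therefore all have the same Hessian in $x$, which is $2S$ by (7) at $\tau=0$. In a positive semidefinite block matrix, the columns of the upper right block lie in the range of the upper left block. Consequently,

$$\nabla_x\chi(x,\tau_j)-\nabla_x\chi(x,\tau_{j-1})\in\operatorname{range}S.$$

Summing over $j$ and using (7) at both ends gives $C(y'-y)\in\operatorname{range}S$. □

### 4.2. A distance inequality

Set

$$r(k,N)=k+\log\binom Nk .$$

For $k\ge1$ we have $r(k,N)\le k\log(6N/k)$. Part (a) below counts sets of $k$ rows, as in the familiar bound on the number of facets of a projection.

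**Proposition 2.** *Let* (R) *be a $(k,N)$-formulation, and let $\Omega$ be a nonempty polyhedron in the $(x,y,z)$ space on which $g\ge\beta$, where $\beta\in\mathbb R$. Consider the inequality*

$$g(x,y,z)\ge\beta+\operatorname{dist}(x,L)^2.\tag{9}$$

*(a) Let $Y$ be a nonempty set of regular patterns. Then (9) holds on $\Omega$ for some affine subspace $L\subseteq\mathbb R^n$ with $\dim L\le r(k,N)+m-\log|Y|$.*

*(b) Let* (R) *be exact and let $K$ have nonempty interior. Then, for some affine subspace $L$ with $\dim L\le k$, (9) holds at all points of $\Omega$ at which $y$ is a feasible pattern.*

**Proof.** We first choose a linear subspace $V$.

In (a), one set $J$ from Lemma 1 serves at least $|Y|/\binom Nk$ patterns. An affine subspace of dimension $l$ contains at most $2^l$ binary points. The affine hull of these patterns therefore has dimension $l\ge\log|Y|-\log\binom Nk$. The matrix $C$ maps its direction space into $V_J$. Hence $V=V_J+\operatorname{range}C$ has dimension at most $k+m-l$.

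In (b), take $V=\operatorname{range}S$ and apply Lemma 2.

In both cases, $V$ satisfies the stated dimension bound. It contains $\operatorname{range}S$, and it contains $C(y-y^0)$ whenever $y$ and $y^0$ are among the vectors covered by the statement. Fix one such $y^0$.

Let $(x^*,y^*,z^*)$ minimize $g$ on $\Omega$, and let $\hat g_0$ be the quadratic form of $g_0$. By first-order optimality and convexity of $g_1$,

$$g(x,y,z)\ge\beta+\hat g_0(x-x^*,y-y^*)\quad\text{on }\Omega.$$

By (7), $\hat g_0(\xi,\eta)$ is the sum of $\xi^T(Q-S)\xi-\xi^TC\eta$ and a form in $\eta$. Put $\hat x=x^*+\frac12Q^{-1}C(y^0-y^*)$. For $\omega\in V^\perp$ we have $S\omega=0$ and $\omega^TC(y-y^0)=0$, so

$$0\le\hat g_0(x-x^*-\omega,\,y-y^*)=\hat g_0(x-x^*,y-y^*)-2\omega^TQ(x-\hat x)+\omega^TQ\omega.$$

The subspace $V^\perp$ is the $Q$-orthogonal complement of $Q^{-1}V$. Therefore

$$\hat g_0(x-x^*,y-y^*)\ge\max_{\omega\in V^\perp}\{2\omega^TQ(x-\hat x)-\omega^TQ\omega\}=\operatorname{dist}(x,\hat x+Q^{-1}V)^2.$$

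Take $L=\hat x+Q^{-1}V$. □

### 4.3. The best bound with $k$ variables

Proposition 2 leads to the quantity

$$\beta_k=\sup_{\dim L\le k}\ \inf_{(x,y)\in F}\big\{f(x,y)-\operatorname{dist}(x,L)^2\big\},$$

where $L$ ranges over affine subspaces of $\mathbb R^n$. The gap $\mathrm v(\mathrm P)-\beta_k$ is a variant of the squared Kolmogorov width (Pinkus, 1985) in which each feasible point is discounted by its suboptimality.

Let $\mathrm v_k^*$ be the supremum of $\mathrm v(\overline{\mathrm R})$ over exact formulations with $k$ auxiliary variables and any $N$. The construction below uses the sawtooth approximation of a square, as in Yarotsky (2017) and Beach, Hildebrand, and Huchette (2022).

**Proposition 3.** *For every instance and every $k\ge1$, we have $\mathrm v_k^*\ge\beta_{k-1}$. If $K$ has nonempty interior, then $\mathrm v^*_k\le\beta_k$ for every $k\ge0$.*

**Proof.** For the upper bound, we may assume that $\mathrm v(\overline{\mathrm R})$ is finite. Apply Proposition 2(b) to the feasible set of $(\overline{\mathrm R})$ with $\beta=\mathrm v(\overline{\mathrm R})$, and minimize over $z$.

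For the lower bound, let $\dim L=l\le k-1$, suppose that $f-\operatorname{dist}(\cdot,L)^2\ge\beta$ on $F$, and fix $\varepsilon>0$. Let $t=t(x)\in\mathbb R^l$ be $Q$-orthonormal coordinates of the projection of $x$ onto $L$. Then

$$f(x,y)=\operatorname{dist}(x,L)^2+\|t\|^2+\ell(x,y)$$

for an affine function $\ell$, and $\|t\|^2+\ell\ge\beta$ on $F$.

For each feasible pattern, the image of $X_y$ under $x\mapsto(t,\ell)$ is a polyhedron that does not recede in the direction $(0,-1)$. One of its defining inequalities thus bounds $\ell$ below by an affine function of $t$. So there is $M\ge0$ with $\ell\ge-M(1+\sum_j|t_j|)$ on $F$.

Choose $\delta>0$ with $l\delta^2/4\le\varepsilon$, and let $T\ge M$ be a large multiple of $\delta$. Let $\zeta(\tau)$ be the distance from $\tau\in\mathbb R$ to the grid $\delta\mathbb Z\cap[-T,T]$, and put $\pi(\tau)=\tau^2-\zeta(\tau)^2$. Both functions are piecewise linear with finitely many pieces. We claim that

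$$\sum_j\pi(t_j)+\ell(x,y)\ge\beta-\varepsilon\quad\text{on }F.\tag{10}$$

If all $|t_j|\le T$, this follows from $\zeta(t_j)\le\delta/2$. Otherwise, note that $\pi(\tau)-M|\tau|$ is at least $-(M^2+\delta^2)/4$ for $|\tau|\le T$, and at least $T(T-M)$ for $|\tau|>T$. The left side of (10) is then at least $T(T-M)-l(M^2+\delta^2)/4-M$, which exceeds $\beta$ for large $T$.

Let $Z$ be the closed convex hull of the points

$$(t,z,z_0)=\Big(t,\ (\zeta(t_j))_j,\ \sum_j\pi(t_j)\Big),\qquad t\in\mathbb R^l.$$

These points form a finite union of polyhedra, so $Z$ is a polyhedron. For a finitely supported random choice of such a point,

$$\|\mathbb Ez\|^2+\mathbb Ez_0-\|\mathbb Et\|^2=\sum_j\big(\operatorname{Var}t_j-\operatorname{Var}\zeta(t_j)\big)\ge0,$$

because $\zeta$ is 1-Lipschitz. Hence $\|z\|^2+z_0\ge\|t\|^2$ on $Z$. Now consider

$$
\begin{aligned}
\min\ &\operatorname{dist}(x,L)^2+\|z\|^2+z_0+\ell(x,y)\\
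\text{s.t. }&(t(x),z,z_0)\in Z,\quad z_0+\ell(x,y)\ge\beta-\varepsilon,\quad (1),\ (2),\quad y\in\{0,1\}^m.
\end{aligned}
$$

At feasible points its objective is at least $f$. Equality holds at $z_j=\zeta(t_j)$ and $z_0=\sum_j\pi(t_j)$, a choice that is feasible by (10). The formulation is thus exact. It has $l+1\le k$ auxiliary variables, and its relaxation value is at least $\beta-\varepsilon$. □

This construction proves existence only, and we make no claim about its efficiency.

## 5. Tightness of the dimension reduction

We evaluate the distance inequality by averaging. Let $x$ be a finitely supported random vector, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the covariance matrix of $Q^{1/2}x$. The extremal property of principal components (Fan, 1949) gives, for every affine subspace $L$,

$$\mathbb E\operatorname{dist}(x,L)^2\ge\sum_{j>\dim L}\mu_j.\tag{11}$$

A first consequence limits the gain from each auxiliary variable.

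**Corollary 1.** *Suppose that (2) is absent and $A$ has full row rank. Then*

$$\mathrm v_k^*\le \mathrm v(\overline{\mathrm P})+k\,\frac{\max_ib_i^2}{4\lambda_{\min}(AQ^{-1}A^T)}.$$

**Proof.** Let $(\bar x,\bar y)$ solve $(\overline{\mathrm P})$ and put $G=AQ^{-1}A^T$. Draw independent binary $y_i$ with means $\bar y_i$, and set

$$x=\bar x-Q^{-1}A^TG^{-1}\mathrm{Diag}(b)(y-\bar y).$$

Then $A_ix+b_iy_i=A_i\bar x+b_i\bar y_i$, so $(x,y)\in F$. Moreover, $\mathbb Ef=\mathrm v(\overline{\mathrm P})+\sum_j\mu_j$ and $\mu_1\le\max_ib_i^2/(4\lambda_{\min}(G))$. By (11), $\beta_k\le\mathrm v(\overline{\mathrm P})+k\mu_1$. Apply Proposition 3. □

**Example 1.** Let $n=m$ and consider

$$(\mathrm P_\infty)\quad\min\big\{\|x\|^2+e^Ty\ \big|\ x_i\ge1-y_i,\ i=1,\dots,m,\ y\in\{0,1\}^m\big\}.$$

Let $(\mathrm P_{\rm box})$ be the same problem with the additional constraints $x\le2e$. Both problems have value $m$, attained at $(x,e-x)$ for every $x\in\{0,1\}^m$. Both standard relaxations have value $3m/4$. By (4) with $\sigma=1$,

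$$x_i^2+y_i+q_i=(1+z_i)^2+(z_i-s_i-y_i)^2\ge1\quad\text{for }z_i\ge0.\tag{12}$$

Hence $\mathrm v_{\rm QCR}=m$ for both problems.

**Proposition 4.**

*(a) For $(\mathrm P_\infty)$ and $0\le k\le m$, we have $\mathrm v_k^*=(3m+k)/4$.*

*(b) For $(\mathrm P_{\rm box})$ and $1\le k\le N$, the supremum of $\mathrm v(\overline{\mathrm R})$ over exact $(k,N)$-formulations lies between*

$$\frac{3m+\min\{m,\ k\lfloor\log(N/k)\rfloor\}}4\quad\text{and}\quad\frac{3m+\min\{m,\ k\log(6N/k)\}}4 .$$

*(c) For $1\le k\le m$, the least $N$ for which an exact $(k,N)$-formulation of $(\mathrm P_{\rm box})$ attains $\mathrm v_{\rm QCR}$ satisfies*

$$\tfrac16\,k\,2^{m/k}\le N\le2k\,2^{m/k}.$$

**Proof.** Let (R) be exact with $\mathrm v(\overline{\mathrm R})$ finite. Apply Proposition 2 to the feasible set of $(\overline{\mathrm R})$ with $\beta=\mathrm v(\overline{\mathrm R})$. For $(\mathrm P_\infty)$ we have $K=\mathbb R^m_+$, so we obtain $\dim L\le k$. For $(\mathrm P_{\rm box})$ all $2^m$ patterns are regular, so we obtain $\dim L\le r(k,N)$.

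Each $x\in\{0,1\}^m$ extends to a feasible point of (R) with $g=m$. The uniform distribution on these $x$ has covariance matrix $\frac14\mathrm{Diag}(e)$. Thus (9) and (11) give

$$m\ge\mathrm v(\overline{\mathrm R})+\frac{m-\dim L}4.$$

This proves the upper bounds in (a) and (b), and the lower bound on $N$ in (c).

For the reverse inequalities, note that both problems separate over $i$ and that an untouched coordinate contributes $3/4$. In (a), apply (12) to $k$ coordinates. In (b), apply Proposition 1 with $U=e$ to $\min\{m,k\lfloor\log(N/k)\rfloor\}$ coordinates, in at most $k$ blocks of size at most $\lfloor\log(N/k)\rfloor$. In (c), apply it to all coordinates with balanced blocks. □

Part (a) shows that Corollary 1 is sharp. A linear lower bound also holds without separability. Replace $\|x\|^2$ in $(\mathrm P_\infty)$ by $x^TQx$, where all eigenvalues of $Q$ lie in $[1,1+\varepsilon]$. Then $\mathrm v_{\rm QCR}\ge m$ and $\mathrm v(\overline{\mathrm P})\le(3+\varepsilon)m/4$. By Corollary 1, an exact formulation attaining the QCR bound needs $k\ge(1-\varepsilon)m/(1+\varepsilon)$.

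The missing strength cannot be recovered cheaply during the search. The next statement covers the leaves of any branch-and-cut proof that uses linear disjunctions and valid linear cuts.

**Corollary 2.** *Let* (R) *be an exact $(k,N)$-formulation of one of the problems in Example 1. Suppose that its feasible set is covered by $\nu$ polyhedra, on each of which $g\ge m$. Then $\nu\ge2^{m-k}$ for $(\mathrm P_\infty)$, and $\nu\ge2^{m-r(k,N)}$ for $(\mathrm P_{\rm box})$.*

**Proof.** Apply Proposition 2 to each nonempty polyhedron with $\beta=m$. By (9), the optimal solutions in that polyhedron have $x\in L$. So it accounts for at most $2^{\dim L}$ of the $2^m$ optimal vectors $x$. □

For $(\mathrm P_\infty)$ and $k\le m$, equality is attained by applying (12) to $k$ coordinates and branching on the others. Each auxiliary variable that is removed therefore doubles the least possible number of leaves.

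## 6. Locally exact reformulations

The guiding idea of Wu et al. (2019) is that the added function has to vanish only at optimal solutions. One may hope to escape Proposition 4 by using this freedom more fully. In Example 1, for instance, all optimal solutions satisfy $x=e-y$, and on this subspace one can use the constant objective $m$. We show that a lower bound of order $m/\log N$ nevertheless holds for locally exact formulations.

**Lemma 3.** *Let* (R) *be locally exact with radius $\varepsilon$. Suppose that $(x',y')$ is the unique optimal solution of* (P) *under some perturbation $\delta$ with $\|\delta\|<\varepsilon$. Then $\varphi(x',y')=f(x',y')$.*

**Proof.** Let $\vartheta$ be the common optimal value as a function of the perturbation. Near $\delta$, the pattern $y'$ remains the only optimal pattern of (P). Since $Q\succ0$, the function $\vartheta$ is differentiable at $\delta$, with gradient $(x',y')$.

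The perturbed problem (R) has a finite value, and hence an optimal solution $(x'',y'',z'')$. For $\delta'$ near $\delta$,

$$\vartheta(\delta')\le\vartheta(\delta)+(\delta'-\delta)^T(x'',y'').$$

Thus $(x'',y'')=(x',y')$. The claim follows from equality of the optimal values. □

**Example 2.** Let $n\ge2$ be even and $m=n+1$. Consider

$$
\begin{aligned}
(\mathrm P_{\rm card})\quad\min\ &\|x\|^2+\tfrac n2y_0\\
\text{s.t. }&-x_i\ge-y_i,\quad i=1,\dots,n,\qquad e^Tx\ge\tfrac n2-\tfrac n2y_0,\\
&\sum_{i=1}^ny_i\le\tfrac n2,\qquad (y_0,\dots,y_n)\in\{0,1\}^m .
\end{aligned}
$$

If $y_0=0$, feasibility forces $x=(y_1,\dots,y_n)$ with exactly $n/2$ ones. If $y_0=1$, the minimizer is $x=0$. Every feasible pattern therefore has value $n/2$.

The patterns with $y_0=1$ will restrict the structure of a formulation, and those with $y_0=0$ will expose its gap.

**Proposition 5.** *For $(\mathrm P_{\rm card})$ we have $\mathrm v_{\rm QCR}\ge3n/8$, whereas every locally exact $(k,N)$-formulation satisfies*

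$$\mathrm v(\overline{\mathrm R})\le\frac{n+3+r(k,N)}4 .$$

*In particular, attaining the QCR bound requires $r(k,N)\ge n/2-3$.*

**Proof.** Take $q_0=0$, and use (4) with $\sigma=1/2$ for $i=1,\dots,n$. Since $s_i=-x_i$, the function $f_q$ is convex. On the relaxed feasible set we have $z_i-s_i\ge x_i$, so

$$f_q\ge e^Tx-\frac14\sum_{i=1}^ny_i+\frac n2y_0\ge\frac n2-\frac n8 .$$

Now let (R) be locally exact, with $\mathrm v(\overline{\mathrm R})$ finite. Fix a feasible pattern $y'$. Adding a small positive multiple of $(e-2y')^Ty$ to the objective makes $y'$ the only optimal pattern. If $y_0'=0$, Lemma 3 shows that the corresponding binary vector $x$ extends to a feasible point of (R) with $g=n/2$.

Suppose instead that $y'_0=1$ and $1\le\sum_{i\ge1}y_i'\le n/2$. The polyhedron $X_{y'}$ contains $0$ and has nonempty interior. For $x'\in X_{y'}$ sufficiently close to $0$, add the further perturbation $-2x'^Tx$. The pattern $y'$ remains the only optimal one, and its minimizer is now $x'$. By Lemma 3, $\varphi(x',y')=f(x',y')$ for all such $x'$, so $y'$ is regular. The number of these patterns is

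$$2^{n-1}+\frac12\binom n{n/2}-1\ge2^{m-2}.$$

Proposition 2(a) now gives (9) on the feasible set of $(\overline{\mathrm R})$, with $\beta=\mathrm v(\overline{\mathrm R})$ and $\dim L\le r(k,N)+2$.

Choose $x$ uniformly among the binary vectors with $n/2$ ones. Its covariance matrix has the eigenvalue $n/(4(n-1))\ge1/4$ with multiplicity $n-1$. By (9) and (11),

$$\frac n2\ge\mathrm v(\overline{\mathrm R})+\frac{n-1-\dim L}4 .$$

Substituting the bound on $\dim L$ completes the proof. □

**Corollary 3.** *Fix $\alpha>1$. Let $k(m)$ be the least $k$ such that every instance of* (P) *with at most $m$ on–off constraints has a locally exact formulation with at most $k$ auxiliary variables, $N\le m^\alpha$, and $\mathrm v(\overline{\mathrm R})\ge\mathrm v_{\rm QCR}$. Then $k(m)=\Theta(m/\log m)$ as $m\to\infty$.*

**Proof.** For the upper bound, apply Proposition 1 with a sufficiently large $U$ and blocks of size $\lfloor(\alpha-1)\log m\rfloor$, the last block possibly being smaller. For the lower bound, apply Proposition 5 with the largest even $n\le m-1$. It gives $k\log(6m^\alpha)\ge m/2-4$. □

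## 7. Conclusions

Among exact reformulations with a convex quadratic objective, linear constraints and continuous auxiliary variables, the model of Wu et al. (2019) has the smallest worst-case number of auxiliary variables for its bound. Upper bounds on $Ax$ allow variables to be exchanged for inequalities, and $N=\Theta(k2^{m/k})$ is the worst-case rate of exchange. Weakening exactness to local exactness removes the need for a bounded feasible set, but a polynomial number of inequalities still forces $\Omega(m/\log m)$ variables in the worst case.

These results concern size and relaxation strength. We have not tested the running time of the block reformulation. Two questions remain open here: whether auxiliary integer variables can help, and whether the factor of about two between the lower bounds on $r(k,N)$ in Propositions 4 and 5 can be removed.

## References

Beach, B., Hildebrand, R., & Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization, 84*, 869–912.

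Bemporad, A., Morari, M., Dua, V., & Pistikopoulos, E. N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica, 38*, 3–20.

Billionnet, A., Elloumi, S., & Plateau, M. (2009). Improving the performance of standard solvers for quadratic 0–1 programs by a tight convex reformulation: The QCR method. *Discrete Applied Mathematics, 157*, 1185–1197.

Conforti, M., Di Summa, M., & Faenza, Y. (2020). Balas formulation for the union of polytopes is optimal. *Mathematical Programming, 180*, 311–326.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences, 35*, 652–655.

Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly, 3*, 95–110.

Hammer, P., & Rubin, A. (1970). Some remarks on quadratic programming with 0–1 variables. *RAIRO-Operations Research, 4*, 67–79.

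Hsia, Y., Wu, B., & Li, D. (2014). New reformulations for probabilistically constrained quadratic programs. *European Journal of Operational Research, 233*, 550–556.

Kronqvist, J., Misener, R., & Tsay, C. (2022). P-split formulations: A class of intermediate formulations between big-M and convex hull for disjunctive constraints. arXiv:2202.05198.

McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Mathematical Programming, 10*, 147–175.

Pinkus, A. (1985). *n-Widths in approximation theory*. Springer.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics, 8*, 171–176.

Wu, B., Li, D., & Jiang, R. (2019). Quadratic convex reformulation for quadratic programming with linear on–off constraints. *European Journal of Operational Research, 274*, 824–836.

Wu, B., Sun, X., Li, D., & Zheng, X. (2015). Tight MIQP reformulations for semi-continuous quadratic programming: Lift-and-convexification approach. arXiv:1507.05708.

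Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks, 94*, 103–114.

Zheng, X., Sun, X., Li, D., & Cui, X. (2012). Lagrangian decomposition and mixed-integer quadratic programming reformulations for probabilistically constrained quadratic programs. *European Journal of Operational Research, 221*, 38–48.
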